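# Hardness of Approximating Directed Multicuts of Nearly Quadratic Size

Claude

*Autonomous unpublished manuscript*

In the uncapacitated Directed Multicut problem (UDM) one deletes as few edges as possible from a simple $n$-node directed graph so that no pair in a given set is joined by a path. Kortsarts, Kortsarz, and Nutov obtained the ratio $\tilde O((n^2/opt)^{1/3})$, which gets better as the optimum grows. We ask how large $opt$ must be before the ratio can be a constant. We show that for every $\rho$ there is a $c$ such that ratio $\rho$ is NP-hard when $opt\ge n^2/2^{c\sqrt{\log n}}$. Under the Exponential Time Hypothesis (ETH), it cannot be reached in polynomial time even when $opt\ge n^2/2^{c\sqrt{\log\log n}}$. In undirected graphs, by contrast, a constant ratio is achievable in polynomial time whenever $opt\ge n^2/(\log n)^{1/3}$. We also give an algorithm for UDM whose running time is governed by a removal lemma for walks. If that lemma holds with a bound of Behrend type, which we do not prove, then under ETH the exponent $\sqrt{\log\log n}$ has the right order for quasi-polynomial time.

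**Keywords:** directed multicut; hardness of approximation; dense graphs; Behrend sets

## 1. INTRODUCTION AND PRELIMINARIES

The input to UDM is a simple directed graph $G=(V,E)$ on $n$ nodes and a set $K$ of ordered pairs of distinct nodes. A *demand path* is an $(s,t)$-path with $(s,t)\in K$, and a *multicut* is an edge set that meets every demand path. We write $opt$ for the least size of a multicut, and put $g=n^2/opt$.

Kortsarts, Kortsarz, and Nutov [20] gave a combinatorial algorithm with ratio $O((g\log^2 n)^{1/3})$. It is natural to hope that their ratio can be lowered to a constant when $g$ is small. Dense constraint satisfaction problems suggest what "small" should mean: sampling gives additive error $\varepsilon n^2$ in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$ [15] (see also [5]). This is polynomial as long as $1/\varepsilon$ is at most a small power of $\log n$. We show that UDM stays hard well below this range.

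For general instances, Gupta [16] obtained the ratio $O(\sqrt n)$. It was lowered to $\tilde O(n^{11/23})$ in [1] and to $n^{1/3+o(1)}$ by Bodwin and Samborska [8]. Chuzhoy and Khanna [9] proved $2^{\Omega(\log^{1-\varepsilon}n)}$-hardness unless NP $\subseteq$ ZPP.

The usual way to make a hard instance dense is to blow up its nodes (Lemma 3.5). Applied to the known hardness results, this excludes a constant ratio for $g\le n^{\varepsilon}$ and, under an exponential-time hypothesis, for $g\le(\log n)^{O(1)}$. Alon, Shapira, and Sudakov [4] reached the same range $n^{2-\varepsilon}$ for the additive approximation of other edge-deletion problems. Blowing up alone goes no further. A blow-up of an $n_0$-node instance can be solved in time $2^{n_0^2}n^{O(1)}$. If $g=n_0^{\Omega(1)}$, this is polynomial unless $g=(\log n)^{\Omega(1)}$.

Our lower bound passes both limits. Recall that ETH [18] excludes a $2^{o(\nu)}$-time algorithm for 3SAT with $\nu$ variables.

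**Theorem 1.1.** *Fix $\rho>1$ and $a\ge1$. There is a constant $c$ for which the following hold, even for acyclic graphs with a constant number of layers.*

(i) *Unless P = NP, no polynomial-time algorithm has ratio $\rho$ on the UDM instances with $opt\ge n^2/2^{c\sqrt{\log n}}$.*

(ii) *Under ETH, no algorithm with running time $2^{O((\log n)^a)}$ has ratio $\rho$ on the UDM instances with $opt\ge n^2/2^{c\sqrt{\log\log n}}$.*

(iii) *Under ETH, no algorithm with running time $2^{g^{o(\log g)}}n^{O(1)}$ has ratio $\rho$ for UDM.*

The next result shows what a stronger lower bound would require. Call a $k$-edge walk in an $n$-node directed graph *$\delta$-rare* if its ends are joined by at most $\delta n^{k-1}$ walks with $k$ edges. Call $\delta$ *$(k,\varepsilon)$-admissible* if in every simple directed graph some set of at most $\varepsilon n^2$ edges meets all $\delta$-rare $k$-edge walks.

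**Theorem 1.2.** *Fix $k\ge4$. There is a deterministic algorithm that, given a UDM instance and $\varepsilon,\delta\in(0,1)$, runs in time $\exp\big((\log n/\varepsilon\delta)^{O(1)}\big)$ and returns a multicut. If $\delta$ is $(k,\varepsilon)$-admissible, the multicut has at most $(k+3)\,opt+(k+14)\,\varepsilon n^2$ edges.*

The regularity lemma supplies an admissible $\delta>0$, with a tower-type bound on $1/\delta$. Behrend's construction forces $\delta\le2^{-\Omega(\log^2(1/\varepsilon))}$ (apply Lemma 3.4 to $N$ disjoint paths). A similar gap is familiar from the triangle removal lemma [14].

Suppose that for some $k\ge4$ a value $\delta=2^{-O(\log^2(1/\varepsilon))}$ is admissible. Then Theorem 1.2 gives a constant ratio in quasi-polynomial time whenever $\log g=O(\sqrt{\log\log n})$. Under ETH, Theorem 1.1(ii) excludes this as soon as $\log g=\omega(\sqrt{\log\log n})$ is allowed. We do not prove the supposition, so the two bounds match only conditionally.

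In undirected graphs, sampling behaves as expected.

**Theorem 1.3.** *In a simple undirected graph, a multicut of size $O(opt+\varepsilon n^2)$ can be found deterministically in time $2^{O(\varepsilon^{-2}\log(2/\varepsilon))}n^{O(1)}$. In particular, a constant ratio is achievable in polynomial time when $opt\ge n^2/(\log n)^{1/3}$.*

Thus, under ETH, the directed problem is strictly harder than the undirected one even when the optimum is this close to $n^2$.

Sections 2 and 3 contain the proof of Theorem 1.1. Theorem 1.2 is proved in Section 4, and Theorem 1.3 in Section 5.

Logarithms are binary and $[q]=\{1,\dots,q\}$. For a hypergraph $H$, let $\tau(H)$ be the least size of a node set that meets all edges. A *reduction* is a deterministic polynomial-time algorithm whose input is a 3SAT formula $\varphi$. It may stop early if it finds that $\varphi$ is unsatisfiable. In Sections 2 and 3, hidden constants may depend on the fixed parameters of each statement.

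The plan for Theorem 1.1 is to pack $N^{1-o(1)}$ edge-disjoint copies of a hard instance of size about $N$ into $\tilde O(N)$ nodes, without creating new demand paths. This can be done when the nodes can be numbered so that the edges have only polylogarithmically many different differences. We obtain such instances from a version of the PCP theorem whose graph is invariant under a large cyclic group.

**Remark.** Packing by Behrend sets goes back to Ruzsa and Szemerédi [23]; see also Alon [2] and, for a use in complexity, Dell and van Melkebeek [10]. When those packings are nearly dense, the packed graph is far smaller than the host. Here the two have almost the same number of nodes. Section 2 adapts the gap amplification of Dinur [11]. Routing a PCP through a structured graph is a known technique, and the closest statement we know is the PCP with linear structure of Dinur and Meir [12]. Expanders with abelian symmetry are studied in [19]. Bounding a sampling procedure in terms of a removal lemma appears in [17].

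## 2. A PERIODIC PCP

A *constraint graph* $F$ over an alphabet $\Sigma$ is a multigraph in which each edge $e=uv$ has a fixed orientation and a relation $R_e\subseteq\Sigma^2$. A loop adds two to the degree. A labeling of the nodes by $\Sigma$ *violates* $e$ if the pair of labels of $u,v$ is not in $R_e$. Let $\mathrm{unsat}(F)$ be the least fraction of edges violated by a labeling. The relation $\Sigma^2$ is called *trivial*. For a regular graph, $\lambda$ denotes the second largest absolute eigenvalue of the normalized adjacency matrix.

**Definition 2.1.** *Let $\Gamma$ be a finite abelian group. A multigraph is $\Gamma$-periodic if its node set is $A\times\Gamma$ and its edges are partitioned into orbits. An orbit consists of the $|\Gamma|$ edges $(a,x)(a',x+\sigma)$, $x\in\Gamma$, for fixed $a,a'\in A$ and $\sigma\in\Gamma$. The width is $|A|$ plus the number of orbits.*

Only the graph has to be periodic. The edges of one orbit may carry different relations.

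We use four results from [11]: the PCP theorem, degree reduction, the amplification lemma, and the existence of assignment testers.

**Theorem 2.1 (see Dinur [11]).** *There are an alphabet $\Sigma_0$ and constants $\varepsilon_0>0$ and $d_0$ with the following properties.*

(a) *Some reduction outputs a constraint graph $F$ over $\Sigma_0$ with $\mathrm{unsat}(F)=0$ if $\varphi$ is satisfiable, and $\mathrm{unsat}(F)\ge\varepsilon_0$ otherwise.*

(b) *Replace each node by a cloud with one node for each incident edge end. On the cloud put a $d_0$-regular expander that depends only on the size of the cloud, with equality relations. The result is $(d_0+1)$-regular, and unsat drops by at most an absolute constant factor.*

(c) *Let $F$ be $d$-regular over $\Sigma_0$, with a loop at every node and $\lambda\le\lambda_0<1$. For every even $\ell$ there is a constraint graph $F^\ell$ on the same nodes, with one edge $uv$ for each $\ell$-step walk from $u$ to $v$. Its alphabet depends only on $d$ and $\ell$. For some $\beta=\beta(d,\lambda_0)>0$,*
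$$\mathrm{unsat}(F^\ell)\ge\beta\sqrt\ell\,\min\{\mathrm{unsat}(F),1/\ell\}.$$

(d) *For every nonempty $\Phi\subseteq\{0,1\}^X$ there is a constraint graph $T$ over $\Sigma_0$ whose nodes include $X$, where the labels on $X$ are read as bits. Every word of $\Phi$ extends to a labeling that violates no edge. A labeling whose word on $X$ has relative distance $\eta$ from $\Phi$ violates at least an $\varepsilon_0\eta$ fraction of the edges.*

*For fixed parameters, (b) and (c) take polynomial time and preserve satisfiability.*

Operations (b) and (c) preserve periodicity and multiply the width by at most a constant. In (b), the edge ends at $(a,x)$ are indexed by pairs (orbit, side) that do not depend on $x$, so all these clouds can receive the same expander. The new set $A$ has two elements for each old orbit. In (c), the translates of a walk give one orbit of $F^\ell$.

**Lemma 2.2.** *Some reduction outputs a $\mathbb Z_M$-periodic constraint graph $F$ over $\Sigma_0$ of width $O(m)$, where $M=2^m$. If $\varphi$ is satisfiable then $\mathrm{unsat}(F)=0$, and otherwise $\mathrm{unsat}(F)=\Omega(1/m)$.*

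**Proof.** Apply Theorem 2.1(a) and (b), and discard the loops, which carry equality. The result $F_0$ has bounded degree. Regard its nodes as elements of $\mathbb Z_M$, where $M$ is the least power of two that is large enough. If $\varphi$ is unsatisfiable, every labeling violates $\Omega(M)$ edges of $F_0$.

Partition the edges of $F_0$ into $O(1)$ matchings. Let $\pi_i$ be the permutation of $\mathbb Z_M$ that exchanges the ends of each edge of the $i$th matching. By Beneš routing [7] we can write, in polynomial time, $\pi_i=\pi_{i,2m-1}\circ\dots\circ\pi_{i,1}$, where the permutation $\pi_{i,j}$ can change only one fixed binary digit $b(j)$.

Let $A$ consist of an element $o$ and the pairs $(i,j)$ with $1\le j\le2m-1$, and put $(i,0)=o$.

- For $\sigma\in\{0,\pm2^{b(j)}\}$, join $((i,j-1),x)$ to $((i,j),x+\sigma)$. The relation is equality if $\pi_{i,j}(x)=x+\sigma$, and is trivial otherwise.
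- Join $((i,2m-1),y)$ to $(o,y)$. The relation is $R_{xy}$ if the $i$th matching has an edge oriented from some $x$ to $y$, and is trivial otherwise.

This graph is periodic and has $O(m)$ orbits. An edge $xy$ of the $i$th matching has become a path from $(o,x)$ to $(o,y)$ made of equalities followed by $R_{xy}$. A satisfying labeling of $F_0$ extends by copying labels along the permutations. Conversely, the paths are edge-disjoint. Hence every edge of $F_0$ violated by the labels on $\{o\}\times\mathbb Z_M$ accounts for a different violated edge among the $O(mM)$ edges of $F$. ∎

**Lemma 2.3.** *There are constants $k_0,d_1$ such that, if $|A|\ge k_0\log M$ is even, a $d_1$-regular $\mathbb Z_M$-periodic graph on $A\times\mathbb Z_M$ with $\lambda\le1/2$ can be built in time polynomial in $|A|M$.*

**Proof.** The Alon–Roichman theorem [3], derandomized in [24], gives in time $M^{O(1)}$ a symmetric multiset $S\subseteq\mathbb Z_M$ of size $O(\log M)$ whose Cayley graph has $\lambda\le1/10$. Split $A$ into pairs $\{b,\bar b\}$. Assign $(\sigma_b,\sigma_{\bar b})=(\sigma,-\sigma)$ to the pairs, letting $\sigma$ run through $S$ as many complete times as possible, and use $\sigma=0$ for the remaining pairs. For large $k_0$ at most a tenth of the pairs remain. So the Cayley graph with generators $(\sigma_b)_{b\in A}$ has $\lambda\le1/5$.

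Let $B$ be a constant-degree regular graph on $A$ with $\lambda\le1/5$. The zig-zag product of the two graphs has $\lambda\le1/5+1/5+1/25$ [22]. One of its steps from $(a,x)$ moves from $a$ to a $B$-neighbor $b$, then from $\bar b$ to a $B$-neighbor $a'$, and ends at $(a',x+\sigma_b)$. Take one edge for every step from every node. This doubles the adjacency matrix and gives a union of orbits. ∎

**Lemma 2.4.** *Some reduction outputs a $\mathbb Z_M$-periodic constraint graph $F$ over $\Sigma_0$ that is regular of constant degree and has width $(\log M)^{O(1)}$. If $\varphi$ is satisfiable then $\mathrm{unsat}(F)=0$. Otherwise $\mathrm{unsat}(F)\ge\alpha$, for an absolute constant $\alpha>0$. All loops carry equality.*

**Proof.** Start from Lemma 2.2, and repeat every orbit a constant number of times so that there are at least $k_0m$ orbits. A *round* has four steps:

1. Apply Theorem 2.1(b).
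2. Add the graph of Lemma 2.3 and a loop at every node, all with trivial relations. The result has constant degree, and $\lambda$ is bounded away from 1.
3. Apply Theorem 2.1(c), with a constant $\ell$ chosen below. Let $\Sigma$ be the new alphabet.
4. Return to the alphabet $\Sigma_0$, as described next.

The usual composition step replaces an edge by a gadget that depends on its relation, and this would destroy periodicity. We use one gadget for all relations. Fix a binary code $\mathrm{enc}$ of constant length $b$ and distance at least $b/3$, with a codeword for each symbol of $\Sigma$ and for each relation $R\subseteq\Sigma^2$. Let $T$ be the tester of Theorem 2.1(d) for
$$\Phi=\{(\mathrm{enc}(\xi),\mathrm{enc}(\xi'),\mathrm{enc}(R)):(\xi,\xi')\in R\}.$$
Replace every node by a block of $b$ nodes. Replace every edge $e=uv$ by a copy of $T$ whose first two input blocks are those of $u$ and $v$, and whose other nodes are private. Fix the third input block to $\mathrm{enc}(R_e)$. That is, rewrite each relation touching this block so that it uses the prescribed bit in place of the actual label. Only the relations depend on $R_e$, so the graph remains periodic. Satisfiability is preserved.

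Given a labeling of the new graph, decode the block of each old node to a symbol of $\Sigma$ with a nearest codeword. Suppose the decoded labeling violates $e$. A word of $\Phi$ either has a third block other than $\mathrm{enc}(R_e)$, or encodes a symbol other than the decoded one in one of its first two blocks. In both cases it differs from the input of this copy of $T$ in at least $b/6$ of the $3b$ positions. Hence Step 4 retains at least an $\varepsilon_0/18$ fraction of unsat.

A round therefore turns unsat $u$ into at least $\beta'\sqrt\ell\min\{u,1/\ell\}$, where $\beta'>0$ does not depend on $\ell$. Choose $\ell$ with $\beta'\sqrt\ell\ge2$. A round multiplies the width by at most a constant. It does not decrease the number of orbits, so Lemma 2.3 remains applicable. After $O(\log m)$ rounds the width is $m^{O(1)}$, and unsat is at least $1/\ell$ if $\varphi$ is unsatisfiable. Finish with one more application of Theorem 2.1(b). ∎

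**Corollary 2.5.** *For every $\eta>0$ there are a constant $h$ and a reduction that outputs a bipartite $\mathbb Z_M^h$-periodic constraint graph of width $(\log M)^{O(1)}$. It is regular of constant degree, has a constant alphabet, and has sides $U,W$ with $|U|=|W|\ge M^h$. It is satisfiable if $\varphi$ is. Otherwise no labeling satisfies more than an $\eta$ fraction of its edges.*

**Proof.** Let $F$ be as in Lemma 2.4, and let $d$ be its degree. Put two copies of each edge of $F$ on the left, and $d$ copies of each node on the right. Join each copy of $e=uv$ to all copies of $u$ and of $v$. The relation requires the left label to be a pair in $R_e$ whose appropriate coordinate is the right label. This graph is periodic and $2d$-regular. Parallel edges come only from loops and carry equal relations, so it is an ordinary two-prover game.

Suppose $\mathrm{unsat}(F)\ge\alpha$, and fix a labeling of the game. Label $F$ by choosing a random copy of each node. For either copy of $e$, the probability that $e$ is violated is at most twice the fraction of violated edges at that copy. Thus at least an $\alpha/2$ fraction of the edges of the game is violated.

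Now take the $h$-fold parallel repetition, whose nodes and edges are $h$-tuples of nodes and of edges. It is $\mathbb Z_M^h$-periodic, with one orbit for each $h$-tuple of orbits. By Raz's theorem [21], a game of value at most $1-\alpha/2$ over a fixed alphabet has repeated value $2^{-\Omega(h)}$. A constant $h$ therefore suffices. ∎

## 3. THE LOWER BOUND FOR UDM

**Definition 3.1.** *An $(N,w)$-placement of a graph or hypergraph is a map $z$ from its nodes to $\{0,\dots,N-1\}$ with two properties. At most $w$ nodes receive any one value, and at most $w$ numbers occur as $z(v)-z(u)$ with $u,v$ in a common edge.*

**Definition 3.2.** *A UDM instance is $L$-layered if its nodes lie in layers $0,\dots,L$, every edge goes from a layer to the next one, and every pair of $K$ is joined by a path from layer $0$ to layer $L$.*

**Lemma 3.1.** *For every $\rho>1$ there are constants $r,\Delta$ and a reduction that outputs an $r$-partite $r$-uniform hypergraph $H$ of maximum degree at most $\Delta$, an $(N,(\log N)^{O(1)})$-placement of $H$, and a number $\mu\ge N$. If $\varphi$ is satisfiable then $\tau(H)=\mu$, and otherwise $\tau(H)>\rho\mu$.*

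**Proof.** Apply Corollary 2.5 with $\eta<1/\rho^2$. Let $\Sigma$ be the alphabet, $N=M^h$, and $\mu=|U|+|W|$. If some relation is empty then $\varphi$ is unsatisfiable, and we stop.

The nodes of $H$ are the pairs $(v,\xi)\in(U\cup W)\times\Sigma$. They fall into $r=2|\Sigma|$ parts according to the side of $v$ and the symbol $\xi$. For every edge $e=uv$ with $u\in U$, and every $P\subseteq\Sigma$, form the nonempty set
$$\{(u,\xi):\xi\in P\}\ \cup\ \{(v,\xi'):(\xi,\xi')\in R_e\text{ for some }\xi\notin P\}.$$
Make it an edge of $H$ by adding a private dummy node in each part that it misses. The degrees are bounded, and some minimum hitting set contains no dummy node.

A satisfying labeling gives a hitting set of size $\mu$. Conversely, a hitting set without dummy nodes gives each $v$ a list $\Lambda_v\subseteq\Sigma$. The choice $P=\Sigma\setminus\Lambda_u$ shows that $R_e$ meets $\Lambda_u\times\Lambda_v$ for every $e=uv$. In particular no list is empty, so $\tau(H)\ge\mu$.

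Suppose the hitting set has size at most $\rho\mu$. By regularity, the average of $|\Lambda_u|+|\Lambda_v|$ over the edges is at most $2\rho$. Labels drawn uniformly from the lists satisfy $uv$ with probability at least $4/(|\Lambda_u|+|\Lambda_v|)^2$. By convexity they satisfy, in expectation, at least a $1/\rho^2>\eta$ fraction of the edges. Hence $\varphi$ is satisfiable.

For the placement, read $x\in\mathbb Z_M^h$ as a number $\bar x$ in base $M$. For fixed $\sigma$, the difference $\overline{x+\sigma}-\bar x$ takes at most $2^h$ values, since it depends only on which coordinates wrap around. Place $((a,x),\xi)$ at $\bar x$, and place the dummy nodes belonging to $uv$ with the nodes $(u,\xi)$. Both counts in Definition 3.1 are then at most a constant times the width. ∎

To turn the edges of $H$ into unique paths, we remove short cycles by a standard random construction in the manner of [13]. A cycle of length $j\ge2$ in a hypergraph means a cycle of length $2j$ in its incidence graph.

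**Lemma 3.2.** *For all $r,\kappa\ge2$ there are $q\ge2$ and $Q_1,\dots,Q_\kappa\subseteq[q]^r$ such that:*

(a) *each $Q_i$ meets every product of $r$ subsets of $[q]$ of size at least $q/2$;*

(b) *the $r$-partite hypergraph whose edge multiset is the disjoint union of the $Q_i$ has no cycle of length at most $r$.*

**Proof.** Let $C=8r2^r$, and draw $Cq$ independent uniform tuples for each $Q_i$. A fixed product contains at least $8rq$ of them in expectation. By the Chernoff bound, it contains fewer than $4rq$ with probability at most $e^{-rq}$. There are at most $\kappa2^{rq}$ choices of $i$ and a product, so with probability $1-o(1)$ each count is at least $4rq$.

The expected number of cycles of length $j$ is at most $(rq)^j(\kappa Cq)^jq^{-2j}$, which does not depend on $q$. For large $q$ we can therefore delete a tuple from every cycle of length at most $r$ and retain (a). ∎

**Lemma 3.3.** *For every $\rho>1$ there are a constant $L$ and a reduction that outputs an $L$-layered instance, an $(N,(\log N)^{O(1)})$-placement of it, and a number $\mu'$. Every pair of $K$ has a unique path, and $opt\ge N$. If $\varphi$ is satisfiable then $opt\le\mu'$, and otherwise $opt>\rho\mu'$.*

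**Proof.** Take $H$ and $\mu$ from Lemma 3.1, applied with $2\rho$. Color the edges of $H$ greedily with $\kappa=r\Delta$ colors so that intersecting edges get different colors. Find the sets of Lemma 3.2 by exhaustive search, which takes constant time.

Define a hypergraph $H'$ on the nodes $(v,j)$, where $v\in V(H)$ and $j\in[q]$. For each edge $(v_1,\dots,v_r)$ of color $i$ and each tuple $(j_1,\dots,j_r)\in Q_i$, it has the edge $((v_1,j_1),\dots,(v_r,j_r))$. Then
$$q\,\tau(H)/2\le\tau(H')\le q\,\tau(H).\tag{1}$$
For the upper bound, take all copies of a hitting set of $H$. For the lower bound, take a hitting set of $H'$. By Lemma 3.2(a), the nodes of $H$ with more than $q/2$ copies in it meet every edge of $H$.

The graph $G$ has an edge $x^-x^+$ for each node $x$ of $H'$. For each edge $f=(x_1,\dots,x_r)$ of $H'$, it has the *links* $x_i^+x_{i+1}^-$, and $K$ has the pair $(x_1^-,x_r^+)$. The instance is $(2r-1)$-layered. It inherits the placement of $H$, with $w$ multiplied by $2q$.

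Two edges of $H'$ that share a node and use the same tuple of the same $Q_i$ are equal. Indeed, they lie over intersecting edges of $H$ with the same color. Since Lemma 3.2(b) excludes cycles of length 2, it follows that each link belongs to only one edge of $H'$.

Consider any path from $x_1^-$ to $x_r^+$. It passes through nodes $x_1=y_1,y_2,\dots,y_r=x_r$ of $H'$, where $y_i$ and $y_{i+1}$ lie in an edge $f_i$. Project the sequence $f,y_1,f_1,y_2,\dots,f_{r-1},y_r,f$ to the hypergraph of Lemma 3.2. We get a closed walk of length $2r$ in its incidence graph. The image of each $y_i$ occurs only once, as the $y_i$ lie in different parts. If its two neighbors on the walk were different, the walk would contain a cycle, contrary to (b). So $f,f_1,\dots,f_{r-1}$ all use the same tuple. Consecutive ones share a node, so they are all equal. The path is therefore unique.

A link lies on only one demand path, so in a multicut it can be exchanged for an edge $x^-x^+$ of that path. Hence $opt=\tau(H')$, and the lemma follows from (1) with $\mu'=q\mu$. ∎

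We now make the instance dense.

**Lemma 3.4.** *Fix $L\ge2$. From an $L$-layered instance with an $(N,w)$-placement one can build, in time polynomial in $Nw$, an $L$-layered instance with between $N$ and $N(w\log N)^{O(1)}$ nodes whose optimum is exactly $J\cdot opt$. Here $J\ge N/2^{O(\sqrt{\log N})}$ is known. Uniqueness of demand paths is preserved.*

**Proof.** Let $S$ be the set of differences $z(v)-z(u)$ over the edges $uv$, and let
$$D=\Big\{\sum_{i=1}^L(d_i-d_i'):d_i,d_i'\in S\Big\}.$$
Then $S-S\subseteq D$ and $|D|\le w^{2L}$. A nonzero element of $D$ has at most $\log(2LN)$ prime divisors. So there is a prime $p\le(w\log N)^{O(1)}$ that divides no nonzero element of $D$.

Behrend's construction [6] (see [2] for this form) gives, in time $N^{O(1)}$, a set $Y\subseteq[N]$ of size $J\ge N/2^{O(\sqrt{\log N})}$ in which
$$y_1+\dots+y_L=Ly\quad\text{implies}\quad y_1=\dots=y_L=y.\tag{2}$$

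Name each node of $G$ by a triple $(i,j,z)$, where $i$ is its layer, $z$ is its place, and $j\in[w]$ distinguishes nodes with the same place. The new graph has as nodes all triples $(i,j,z)$ with $0\le i\le L$, $j\in[w]$, and $0\le z<(Lp+1)N$. For $y\in Y$ define the injection
$$\psi_y(i,j,z)=(i,j,z+ipy).$$
The new edges and pairs are the images of the old ones under all the maps $\psi_y$.

An edge of difference $d$ is mapped by $\psi_y$ to an edge of difference $d+py$. If $d+py=d'+py'$ with $d,d'\in S$, then $p$ divides $d-d'\in D$, so $d=d'$ and $y=y'$. Thus the copies $\psi_y(G)$ are edge-disjoint.

Let $(s,t)\in K$, and consider a path from $\psi_y(s)$ to $\psi_y(t)$. Say its $i$th edge is the image under $\psi_{y_i}$ of an edge of difference $d_i$. Since $G$ has an $(s,t)$-path, $z(t)-z(s)=\sum_id_i'$ for some $d_1',\dots,d_L'\in S$. Comparing third coordinates gives
$$\sum_{i=1}^L(d_i-d_i')=p\Big(Ly-\sum_{i=1}^Ly_i\Big).$$
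The left side is an element of $D$ divisible by $p$, so it is zero. By (2), every $y_i$ equals $y$. The path therefore stays in $\psi_y(G)$ and is the image of an $(s,t)$-path. Consequently an edge set is a multicut exactly when it contains a multicut of each of the $J$ edge-disjoint copies. ∎

The *$b$-fold blow-up* of an instance replaces every node by $b$ copies, and every edge and every pair of $K$ by all $b^2$ of its copies. The following fact is folklore.

**Lemma 3.5.** *The $b$-fold blow-up has optimum $b^2\,opt$. In particular, it has the same value of $g$.*

**Proof.** All copies of the edges of a multicut form a multicut. Conversely, choose one copy of each node at random. A multicut of the blow-up contains at least $opt$ edges between chosen nodes, and each edge joins chosen nodes with probability $1/b^2$. ∎

**Proof of Theorem 1.1.** Apply Lemma 3.4 to the instance of Lemma 3.3. The result has $n_0$ nodes, where $N\le n_0\le N(\log N)^{O(1)}$, and its optimum is at least $JN$. So, whether or not $\varphi$ is satisfiable,
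$$g\le 2^{O(\sqrt{\log n_0})}.\tag{3}$$
An algorithm with ratio $\rho$ returns at most $\rho J\mu'$ edges if and only if $\varphi$ is satisfiable. This proves (i).

Let $\varphi$ have $\nu$ variables. Then $n_0\le\nu^{O(1)}$, and (3) gives $\log g=O(\sqrt{\log\nu})$. Hence $g^{o(\log g)}=\nu^{o(1)}$, which proves (iii).

For (ii), take the $b$-fold blow-up with $\log b=\lceil\nu^{1/(2a)}\rceil$. Its number of nodes $n$ satisfies $\log n=\Theta(\nu^{1/(2a)})$. By Lemma 3.5 the gap is unchanged, and $\log g=O(\sqrt{\log\nu})=O(\sqrt{\log\log n})$. Building this instance and running the algorithm on it decides $\varphi$ in time $2^{O(\sqrt\nu)}$, contrary to ETH. ∎

**Remark.** The instances in (i) are $L$-layered and have unique demand paths. Any such instance with $L\ge2$ has at least $opt/L$ edge-disjoint demand paths. Close the first two edges of each of these paths to a triangle. By uniqueness, every edge of the resulting graph lies in exactly one triangle. So for constant $L$, the mere existence of such instances with $g=2^{o(\sqrt{\log n})}$ would beat the Behrend bound in the problem of Ruzsa and Szemerédi [23].

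## 4. AN ALGORITHM FOR LARGE OPTIMA

Fix an optimal multicut $X$ and let $G^*=G-X$. Write $u\preceq v$ if $u=v$ or $G^*$ has a $(u,v)$-path. Put
$$q_2=\lceil1/(\varepsilon\delta)\rceil,\qquad q_1=\lceil q_2/\varepsilon\rceil,\qquad q_0=\lceil q_1/\varepsilon\rceil.$$
For a sequence $Z=(z_1,\dots,z_{q_0})$ of nodes, let $O(v)=\{i:v\preceq z_i\}$ and $I(v)=\{i:z_i\preceq v\}$. Every edge $uv$ of $G^*$ satisfies $O(v)\subseteq O(u)$ and $I(u)\subseteq I(v)$.

A *frame* assigns sets $O^\circ(v),I^\circ(v)\subseteq[q_0]$ to the nodes so that $O^\circ(s)\cap I^\circ(t)=\emptyset$ for all $(s,t)\in K$. Its *cost* with respect to $Z$ is
$$|\{uv\in E:O(v)\not\subseteq O^\circ(u)\}|+|\{uv\in E:I(u)\not\subseteq I^\circ(v)\}|.$$
The pair $(O,I)$ is itself a frame, of cost at most $2\,opt$.

**Lemma 4.1.** *Within the time bound of Theorem 1.2 one can compute a list of frames that contains, for every $Z$, a frame of cost at most $2\,opt+4\varepsilon n^2$.*

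**Proof.** Fix $Z$. For a node $u$ and $P\subseteq[q_0]$, consider the number of out-neighbors $v$ of $u$ with $O(v)\not\subseteq P$, and the number of in-neighbors $v$ with $I(v)\not\subseteq P$. By Hoeffding's inequality, some sample $w_1,\dots,w_h$ with $h=O((q_0+\log n)/\varepsilon^2)$ estimates all these numbers within $\varepsilon n$. It then estimates the cost of every frame within $2\varepsilon n^2$. We enumerate all samples, together with all possible values of $O$ and $I$ on them. It suffices to minimize the estimated cost for each choice.

Form a bipartite graph. Its left nodes are the pairs $(s,j)$ with $sw_j\in E$, and its right nodes are the pairs $(j',t)$ with $w_{j'}t\in E$. Join $(s,j)$ to $(j',t)$ when $(s,t)\in K$ and $O(w_j)\cap I(w_{j'})\ne\emptyset$. The pairs counted in the estimated cost of a frame form a vertex cover.

Conversely, given a vertex cover, let $O^\circ(s)$ be the union of $O(w_j)$ over the left nodes $(s,j)$ outside the cover, and define $I^\circ(t)$ likewise. This is a frame, and its estimated cost counts only pairs in the cover. So a minimum vertex cover gives the required frame. ∎

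Fix a frame. A *label* of $v$ consists of sets $O_v,I_v\subseteq[q_0]$, a family $\mathcal I_v$ of at most $q_1$ subsets of $[q_0]$, and a family $\mathcal O_v$ of at most $q_2$ such subsets. Under a labeling, an edge $uv\in E$ is *kept* if

(A) $I_u\subseteq I_v$, $O_v\subseteq O^\circ(u)$, and $I_u\subseteq I^\circ(v)$; and

(B) $O_u$ meets every member of $\mathcal I_v$, and $I_v$ meets every member of $\mathcal O_u$.

A triple $(u,v,w)$ is *bad* if $uv$ and $vw$ are kept and $O_u\cap I_w=\emptyset$. The *value* of the labeling is the number of edges not kept, plus the number of bad triples divided by $\delta n$.

**Lemma 4.2.** *For some frame in the list, some labeling has value at most $3\,opt+13\varepsilon n^2$.*

**Proof.** Choose independent uniform sequences $Z,Z',Z''$ of $q_0,q_1,q_2$ nodes. Put $O_v=O(v)$ and $I_v=I(v)$, and write $u\perp w$ if $O(u)\cap I(w)=\emptyset$. Define, in this order,
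$$\mathcal I_v=\{I(w):w\in Z',\ vw\in G^*\},\qquad A_v=\{u:O(u)\text{ meets every member of }\mathcal I_v\},$$
$$\mathcal O_v=\{O(u):u\in Z''\cap A_v\},\qquad B_v=\{w:I(w)\text{ meets every member of }\mathcal O_v\}.$$
Condition (B) for $uv$ says that $u\in A_v$ and $v\in B_u$.

We count three kinds of triples $(u,v,w)$ with $u\perp w$, using $x(1-x)^q\le1/q$ each time.

1. *Triples with $uv,vw\in G^*$.* If $u,w$ have $xn$ such middle nodes, then $u\perp w$ has probability at most $(1-x)^{q_0}$. The expected number of these triples is at most $n^3/q_0$.
2. *Triples with $u\in A_v$ and $vw\in G^*$.* Fix $Z,u,v$. If $xn$ nodes $w$ satisfy $vw\in G^*$ and $u\perp w$, then $u\in A_v$ has probability $(1-x)^{q_1}$. The expected number is at most $n^3/q_1$.
3. *Triples with $u\in A_v$ and $w\in B_v$.* Fix $Z,Z',v,w$. If $xn$ nodes $u\in A_v$ satisfy $u\perp w$, then $w\in B_v$ has probability $(1-x)^{q_2}$. The expected number is at most $n^3/q_2$.

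An edge $uv$ of $G^*$ has $u\notin A_v$ only if some $w\in Z'$ completes it to a triple of the first kind. The expected number of such edges is at most $q_1n^2/q_0\le\varepsilon n^2$. An edge $vw$ of $G^*$ has $w\notin B_v$ only if some $u\in Z''$ completes it to a triple of the second kind. The expected number of such edges is at most $q_2n^2/q_1\le\varepsilon n^2$.

By Markov's inequality, for some choice of the sequences at most $6\varepsilon n^2$ edges of $G^*$ violate (B), and at most $3\varepsilon\delta n^3$ triples are of the third kind. Every bad triple is of that kind. With the frame that Lemma 4.1 provides for this $Z$, at most $2\,opt+4\varepsilon n^2$ edges of $G^*$ violate (A). Adding the edges of $X$ gives the bound. ∎

A good labeling is found by the sampling method of [15].

**Lemma 4.3.** *Let $f$ be a sum of $n^3$ terms, one for each triple of nodes. Each term lies in $[0,1]$ and depends only on the labels of its triple, taken from a set $\Lambda$. A labeling within $\eta n^3$ of the minimum of $f$ can be found in time $\exp\big((\log(n|\Lambda|)/\eta)^{O(1)}\big)$.*

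**Proof.** Let $T=\lceil12/\eta\rceil$. If $n<T$, try all labelings. Otherwise split $V$ into $T$ blocks of size at most $2n/T$. Start from an optimal labeling and relabel one block $B$ at a time, as follows.

For $v\in B$ and $\xi\in\Lambda$, consider the sum of the terms that involve $v$ and two nodes outside $B$, with label $\xi$ at $v$ and the current labels elsewhere. Some sample of $O(\log(n|\Lambda|)/\eta^2)$ pairs of nodes outside $B$ estimates all these sums within $\eta n^2/4$. Give each $v\in B$ a label with the least estimate. This increases $f$ by at most $|B|\eta n^2/2+3|B|^2n$.

The total increase is at most $\eta n^3$. The final labeling is determined by the $T$ samples and their labels, and we enumerate these. ∎

**The algorithm.** For each frame of Lemma 4.1 do the following, and return the smallest multicut found.

1. Find a labeling whose value is within $\varepsilon n^2$ of the minimum. Let $G_1$ be the graph of kept edges, and delete all other edges.
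2. Delete a maximal collection of edge-disjoint $k$-edge walks that are $\delta$-rare in $G_1$.
3. While a demand path remains, delete all its edges.

**Proof of Theorem 1.2.** The value multiplied by $\delta n/2$ has the form required in Lemma 4.3. We use $\eta=\varepsilon\delta/2$, and $\log|\Lambda|$ is polynomial in $1/(\varepsilon\delta)$. This gives the running time. Step 3 ensures that the output is a multicut.

Consider the frame of Lemma 4.2. Step 1 finds a labeling of value at most $3\,opt+14\varepsilon n^2$. If this bound exceeds $n^2$, every multicut is small enough. Otherwise there are at most $\delta n^3$ bad triples.

Take a demand path from $s$ to $t$ in $G_1$ with at least $k$ edges, and let $u$ be the node reached after $k$ edges. Any $k$-edge walk $s,w_1,w_2,w_3,\dots,u$ in $G_1$ extends to a walk ending at $t$. By (A), $O_{w_1}\subseteq O^\circ(s)$. Since $k\ge4$, applying (A) along the rest of the walk gives $I_{w_3}\subseteq I^\circ(t)$. So $(w_1,w_2,w_3)$ is bad, and there are at most $\delta n^3\cdot n^{k-4}$ such walks. Thus the first $k$ edges of the path form a $\delta$-rare walk, and Step 2 deletes one of them.

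If $\delta$ is admissible, Step 2 deletes at most $\varepsilon n^2$ walks. Step 3 deletes at most $opt$ paths, each with fewer than $k$ edges. The total is at most $(k+3)\,opt+(k+14)\,\varepsilon n^2$. ∎

## 5. THE UNDIRECTED CASE

**Proof of Theorem 1.3.** Add isolated nodes to make $n$ prime, which at most doubles $n$. Extend an optimal multicut by all edges inside those remaining components that have fewer than $\varepsilon n$ nodes. The result $X$ has at most $opt+\varepsilon n^2$ edges. The graph $G-X$ consists of components $V_1,\dots,V_h$, with $h\le1/\varepsilon$, and of isolated nodes. If $h=0$, then deleting all edges is good enough, so assume $h\ge1$.

Let $d(v)$ be the degree of $v$, let $x(v)$ be its degree in $X$, and let $d_i(v)$ be its number of neighbors in $V_i$. Estimate each $d_i(v)$ from $q=\lceil\varepsilon^{-2}\rceil$ pairwise independent uniform nodes, and let $\mathrm{err}(v)$ be the largest error at $v$. The variances at $v$ sum to at most $n^2/q$, so the expectation of $\mathrm{err}(v)$ is at most $\varepsilon n$. Hence one of the $n^2$ samples $(a+bj\bmod n)_{j\in[q]}$ has $\sum_v\mathrm{err}(v)\le\varepsilon n^2$. (If $q>n$, use all nodes as the sample.) We enumerate $h$, the sample, and the $(h+1)^q$ ways of assigning its nodes to the sets $V_i$ or to none of them.

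Put each node $v$ in the class $i$ with the largest estimate of $d_i(v)$, and call $v$ *misplaced* if $v\notin V_i$. If $v$ is isolated in $G-X$, then $d(v)=x(v)$. If $v\in V_j$ with $j\ne i$, then
$$d(v)=d_j(v)+x(v)\le d_i(v)+2\,\mathrm{err}(v)+x(v)\le2x(v)+2\,\mathrm{err}(v).$$
So the total degree $\mu$ of the misplaced nodes is at most $4|X|+2\varepsilon n^2$.

Delete all edges between different classes. Each of them lies in $X$ or touches a misplaced node, so there are at most $|X|+\mu$. Every pair of $K$ inside one class contains a misplaced node. The standard 2-approximation for weighted vertex cover, with weights $d(v)$, therefore covers these pairs by nodes of total degree at most $2\mu$. Deleting the edges at those nodes completes a multicut of size at most $|X|+3\mu=O(opt+\varepsilon n^2)$. We return the smallest multicut found. ∎
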